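# Separable generalized equations and the cost of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of resolvent evaluations needed to solve $f(u)+g(u)\ni0$ in $\mathbb R^n$. Here $f$ is a known strongly monotone Lipschitz map with condition number $\kappa$, and the maximal monotone operator $g$ is available only through its resolvents. If $g$ acts on each coordinate separately, we show that $O(\log(n\kappa/\varepsilon))$ evaluations give relative accuracy $\varepsilon$. The dependence on $\varepsilon$ is optimal. Each step of the method also solves a model problem, whose cost is not counted. For affine $f$ this is a monotone linear complementarity problem.

For affine $f$ we also determine the block sizes for which a polylogarithmic bound survives. It survives for subgradients of convex functions of two variables, if function values are supplied. It fails for general monotone blocks of size two, and for normal cones of convex cones in $\mathbb R^3$ even when $f$ is symmetric. In these two cases every randomized method needs a number of evaluations that grows like a power of $n\kappa/\varepsilon$ on some family of problems.

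*Keywords:* Generalized equations; Generalized Newton method; Separable problems; Resolvents; Decomposition methods; Oracle complexity

## 1. Introduction

Let $\mathbb R^n$ carry its usual scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We identify multivalued operators with their graphs, and consider the generalized equation

$$f(u)+g(u)\ni0. \tag{1.1}$$

The operator $g$ is maximal monotone. Unless we say otherwise, $f$ satisfies

$$(f(z)-f(z'),z-z')\ge c\|z-z'\|^2,\qquad \|f(z)-f(z')\|\le\Lambda\|z-z'\| \tag{1.2}$$

for all $z,z'$, with $c>0$. Then (1.1) has exactly one solution. We put $\kappa=\Lambda/c$.

We call $g$ *separable* if $g(z)=g_1(z_1)\times\cdots\times g_n(z_n)$ with each $g_i$ maximal monotone in $\mathbb R\times\mathbb R$. We call it *block separable* if it has such a decomposition in which the $z_j$ are groups of coordinates. Complementarity problems, obstacle problems and monotone networks [12] are separable. Constraints such as three-dimensional friction cones lead to blocks.

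The generalized Newton method [7,17] replaces (1.1) by the problems

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})\ni0. \tag{1.3}$$

Uko [17] proved a Kantorovich theorem for this method and identified the need to solve (1.3) iteratively as its main drawback. He proposed generalized Richardson, Jacobi and Gauss–Seidel schemes, which use $g$ only through its resolvents. The first needs $O(\kappa^2\log(1/\varepsilon))$ steps. He proved that the other two, which exploit separability, converge under a diagonal dominance condition. This raises the question of how much separability can save when there is no diagonal dominance.

We use the following measure of cost. In one *sweep*, a method chooses for each block a vector $w_j$ and a positive definite matrix $B_j$, not necessarily symmetric. It receives the unique points

$$[z_j,v_j]\in g_j\quad\text{with}\quad z_j+B_jv_j=w_j. \tag{1.4}$$

An evaluation of $(1+\mu g)^{-1}$ is a sweep, and so is a Jacobi step. A *method* knows $f$ and may make arbitrary measurable, possibly randomized, computations between sweeps. This measure is appropriate when the $g_j$ are expensive or are held by separate subsystems. It does not measure arithmetic work.

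Splitting methods need $O(\kappa\log(1/\varepsilon))$ sweeps [9], and cutting plane methods need a number polynomial in $n$ and $\log(\kappa/\varepsilon)$ [10]. Neither bound uses separability.

For separable convex minimization, successive piecewise linear approximation is classical [3,11]. Hochbaum and Shanthikumar [6] use logarithmically many such approximations. Each has of order $n\Delta$ pieces per variable, where $\Delta$ bounds the subdeterminants of the constraint matrix. The closest result known to us is due to Dong, Jiang, Lee, Padmanabhan and Ye [5]. For block separable convex minimization they need only $n\log(1/\varepsilon)$ individual block evaluations, up to logarithmic factors. These evaluations are chosen one after another, so their result does not give a small number of sweeps.

In Section 2 we show that $O(\log(n\kappa/\varepsilon))$ sweeps suffice for every separable $g$, without symmetry, smoothness or diagonal dominance. Thus $n$ coupled scalar inclusions need essentially as many sweeps as bisection needs for a single one. We extend the bound to arbitrary maximal monotone $f$, with accuracy measured by a residual. We also bound the total number of sweeps in the generalized Newton method, and show that the dependence on $\varepsilon$ is optimal.

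In Section 3 we treat blocks, with $f$ affine. For general monotone blocks, a bound polylogarithmic in $n\kappa/\varepsilon$ holds only for size one. For subgradient blocks with function values, it holds only for sizes one and two. In particular, the evaluations in block separable convex minimization cannot in general be arranged in polylogarithmically many sweeps. Nemirovski's lower bound for parallel minimization [14] uses unknown functions of many variables. In ours, each unknown object lives in dimension two or three.

## 2. The main results

Throughout this section $g$ is separable. In both sections we put

$$\mu_1=\frac{c}{3\Lambda^2},\qquad \mu_2=\frac3c,\qquad X(z)=z-\mu_1f(z),\qquad Y(z)=z-\mu_2f(z).$$

Since $\mu_1\mu_2\Lambda^2=1$ and $\mu_2c=3$, expanding the scalar product and using (1.2) gives

$$(X(z)-X(z'),Y(z)-Y(z'))\le-\|z-z'\|^2. \tag{2.1}$$

To a point $[z,v]\in\mathbb R\times\mathbb R$ we assign the coordinates $x=z+\mu_1v$ and $y=z+\mu_2v$. Each of them parametrizes $g_i$ [13]. Hence one evaluation of $(1+\mu_1g)^{-1}$ or $(1+\mu_2g)^{-1}$ finds, for all $i$ at once, the point of $g_i$ with a prescribed $x$ or $y$. For two points of any monotone graph in $\mathbb R\times\mathbb R$ we have

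$$\operatorname{sign}(x-x')=\operatorname{sign}(y-y'). \tag{2.2}$$

We first describe a scalar search. It looks for an unknown target $a^*\in(-\frac12,\frac12)$ with the help of hints that may be wrong. Its grids are a variant of the shifted dyadic grids used in harmonic analysis.

For $l=0,1,\dots$ let $e_l(a)$ be the point of $2^{-l}\mathbb Z$ nearest to $a$, with ties broken upwards. To *mark* a pair $(l,e)$ is to sample the 25 points

$$e+2^{-l}j/12,\qquad j=-12,\dots,12.$$

Initially $(0,0)$ is marked. On receiving a hint $a\in\mathbb R$, the search marks $(l,e_l(a))$ for the two smallest $l$ for which this pair is not yet marked.

The *depth* $\lambda$ of the search is the largest $l$ for which some real $a$ satisfies

$$|a-a^*|<2^{-l-2},\qquad (j,e_j(a))\text{ is marked for all }j\le l. \tag{2.3}$$

Taking $a=a^*$ shows that $\lambda\ge0$. The depth is used only in the analysis.

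**Lemma 2.1.** *The depth never decreases, and the following statements hold.*

(a) *Each of the intervals $[a^*-2^{-\lambda}/12,\,a^*]$ and $[a^*,\,a^*+2^{-\lambda}/12]$ contains a sampled point.*

(b) *A hint $a'$ with $|a'-a^*|<2^{-\lambda}/8$ increases the depth by at least one.*

**Proof.** Marks are never removed, so the depth cannot decrease. Let $a$ satisfy (2.3) with $l=\lambda$. Then $|a^*-e_\lambda(a)|<2^{-\lambda}$, which gives (a).

The function $e_j$ jumps only at odd multiples of $2^{-j-1}$. These sets are disjoint for different $j$, and for $j\le\lambda$ they lie in $2^{-\lambda-1}\mathbb Z$. In (b) we have $|a-a'|<2^{-\lambda-1}$, so $e_j(a')\ne e_j(a)$ for at most one $j\le\lambda$. After the two new marks, $(j,e_j(a'))$ is therefore marked for all $j\le\lambda+1$. Thus $a'$ satisfies (2.3) with $l=\lambda+1$. □

We now define the method. Let $u$ solve (1.1). Suppose that a point $u_0$ and numbers $s_i,t_i$ are known such that

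$$|X_i(u)-X_i(u_0)|<s_i/2,\qquad |Y_i(u)-Y_i(u_0)|<t_i/2. \tag{2.4}$$

For each $i$ we run two searches, one in the variable $(x-X_i(u_0))/s_i$ and one in the variable $(y-Y_i(u_0))/t_i$. Sampling means finding the corresponding point of $g_i$. For $k=0,1,\dots$ we do the following.

1. Choose maximal monotone graphs $\hat g_i$ that contain all the points of $g_i$ sampled so far.
2. Solve the model problem
$$f(u^{(k)})+\hat g(u^{(k)})\ni0. \tag{2.5}$$
3. Give $x=X_i(u^{(k)})$ and $y=Y_i(u^{(k)})$ as hints to the two searches for coordinate $i$.

All coordinates are sampled simultaneously, so $u^{(k)}$ is available after $50+100k$ sweeps.

**Theorem 2.2.** *Let $g$ be separable and maximal monotone, and suppose that (1.2) and (2.4) hold. Then*

$$\|u^{(k)}-u\|^2\le\frac1{144}\Big(\frac34\Big)^k\sum_{i=1}^ns_it_i. \tag{2.6}$$

*In particular, if a bound $\|u-u_0\|\le r$ is known and $0<\varepsilon\le\frac12$, then $O(\log(n\kappa/\varepsilon))$ sweeps give an error of at most $\varepsilon r$. The implied constant is absolute.*

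**Proof.** The targets of the two searches for coordinate $i$ correspond to $X_i(u)$ and $Y_i(u)$. Let $\lambda_i,\lambda_i'$ be their depths when (2.5) is solved, and put

$$\psi_i=s_it_i2^{-\lambda_i-\lambda_i'},\qquad \Psi_k=\sum_i\psi_i,$$

$$\xi_i=X_i(u^{(k)})-X_i(u),\qquad \eta_i=Y_i(u^{(k)})-Y_i(u).$$

The point with coordinates $X_i(u),Y_i(u)$ lies on $g_i$. The point with coordinates $X_i(u^{(k)}),Y_i(u^{(k)})$ lies on $\hat g_i$. Every sampled point lies on both graphs.

Suppose that $\xi_i>0>\eta_i$. If a sampled point had $X_i(u)\le x\le X_i(u^{(k)})$, then (2.2) would give $Y_i(u)\le y\le Y_i(u^{(k)})$, contrary to $\eta_i<0$. In the same way, no sampled point has $Y_i(u^{(k)})\le y\le Y_i(u)$. The case $\xi_i<0<\eta_i$ is symmetric. Lemma 2.1(a) therefore shows that

$$\xi_i\eta_i<0\quad\Longrightarrow\quad |\xi_i|\le s_i2^{-\lambda_i}/12,\quad |\eta_i|\le t_i2^{-\lambda_i'}/12. \tag{2.7}$$

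Together with (2.1), this gives

$$\|u^{(k)}-u\|^2+\sum_i(\xi_i\eta_i)^+\le\sum_i(\xi_i\eta_i)^-\le\frac{\Psi_k}{144}. \tag{2.8}$$

Let $I$ be the set of indices for which neither depth increases in step 3. For $i\in I$, Lemma 2.1(b) gives $|\xi_i|\ge s_i2^{-\lambda_i}/8$ and $|\eta_i|\ge t_i2^{-\lambda_i'}/8$. By (2.7) the product $\xi_i\eta_i$ is then positive, so it is at least $\psi_i/64$. It follows from (2.8) that

$$\sum_{i\in I}\psi_i\le\frac{64}{144}\Psi_k<\frac12\Psi_k.$$

Every $\psi_i$ with $i\notin I$ is at least halved. Hence $\Psi_{k+1}\le\frac34\Psi_k$. Since $\Psi_0\le\sum_is_it_i$, (2.6) follows from (2.8).

If $\|u-u_0\|\le r$, then (2.4) holds with $s_i=3r$ and $t_i=9\kappa r$. The right side of (2.6) is then at most $n\kappa r^2(3/4)^k$. □

**Remark 2.3.** Let $[z_{ij},v_{ij}]$, $j=0,1,\dots$, be the sampled points of $g_i$ in increasing order. We may take the staircase

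$$\hat g_i(z)=v_{i0}+\sum_{j\ge1}(v_{ij}-v_{i,j-1})\,\partial(z-z_{ij})^+.$$

Suppose that $f(z)=Az-b$. Introduce a bounded variable for each term of the sum and eliminate $z$. Then (2.5) becomes a box constrained linear complementarity problem with $O(n(k+1))$ variables. Its matrix is $E^TA^{-1}E$, where $E$ adds up the variables belonging to each coordinate. This matrix is positive semidefinite, so for rational data the problem can be solved in polynomial time [8].

Because $\kappa$ enters only through its logarithm, regularization removes (1.2) altogether.

**Corollary 2.4.** *Let $f$ be any known maximal monotone operator, and let $g$ be separable and maximal monotone. Suppose that there is $[u,w]\in f$ with $[u,-w]\in g$ and $\|u\|^2+\|w\|^2\le r^2$, where $r$ is known. Then, for $0<\varepsilon\le\frac12$, $O(\log(n/\varepsilon))$ sweeps give $[u',w']\in f$ with $\operatorname{dist}([u',-w'],g)\le\varepsilon r$.*

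**Proof.** Let $\rho=\varepsilon/4$. The Yosida approximation $F=(f^{-1}+\rho)^{-1}$ is monotone and $1/\rho$-Lipschitz, and $[z-\rho F(z),F(z)]\in f$ for all $z$ [4]. The map $F+\rho$ satisfies (1.2) with $\kappa\le2/\rho^2$.

Let $\tilde u$ solve $F(\tilde u)+\rho\tilde u+g(\tilde u)\ni0$, and put $\tilde w=F(\tilde u)$. Adding the monotonicity inequalities for $f$ and $g$ gives

$$(\tilde u,\tilde u-u)+(\tilde w,\tilde w-w)\le0.$$

Hence $\|\tilde u\|^2+\|\tilde w\|^2\le r^2$. Theorem 2.2 with $u_0=0$ finds $z$ with $\|z-\tilde u\|\le\rho^2r$ within the stated number of sweeps. Put $w'=F(z)$ and $u'=z-\rho w'$. Then

$$\|u'-\tilde u\|\le3\rho r,\qquad \|w'-\tilde w-\rho\tilde u\|\le2\rho r.$$

Since $[\tilde u,-\tilde w-\rho\tilde u]\in g$, the result follows. □

We next return to the generalized Newton method. In the following theorem (1.2) is not assumed, and every model problem has the form described in Remark 2.3.

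**Theorem 2.5.** *Let $g$ be separable and maximal monotone, and let $[u_0,v_0]\in g$. Suppose that, for some $b,c_0>0$,*

$$\|f(u_0)+v_0\|\le b,\qquad (f'(u_0)z,z)\ge c_0\|z\|^2\quad\forall z.$$

*Suppose also that $f'$ is $M$-Lipschitz on the ball of radius $3b/c_0$ about $u_0$, and that $Mb/c_0^2\le h<\frac12$. Put $\kappa_0=\|f'(u_0)\|/c_0$. Then, for $0<\varepsilon\le\frac1{10}$, an inexact form of (1.3) comes within $\varepsilon b/c_0$ of a solution of (1.1) using $O(\log\log(1/\varepsilon))$ evaluations of $f$ and $f'$ and*

$$O\big(\log(1/\varepsilon)+\log(2n\kappa_0)\log\log(1/\varepsilon)\big)$$

*sweeps. The constants depend only on $h$.*

**Proof.** We adapt the induction of [17, Theorem 2.11]. Increasing $h$ and $M$, we may assume that $h=Mb/c_0^2\ge\frac14$. Fix $\tau>1$ with $\tau^3h<\frac12$. Define $b_0=\tau b$ and

$$a_m=\frac{b_m}{c_m},\qquad h_m=\frac{\tau^2Ma_m}{c_m},\qquad b_{m+1}=\tfrac12h_mb_m,\qquad c_{m+1}=(1-h_m)c_m.$$

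Then $h_0=\tau^3h$ and $h_{m+1}=h_m^2/(2(1-h_m)^2)$. Consequently

$$8^{-2^m}\le h_m\le\tfrac12(2h_0)^{2^m},\qquad a_{m+1}\le h_ma_m,\qquad \sum_ma_m\le2a_0<3b/c_0.$$

Also $c_m^2(1-2h_m)$ does not depend on $m$, so $c_m\ge c_0\sqrt{1-2h_0}$.

Assume inductively that $[u_m,v_m]\in g$, that $\|u_m-u_0\|\le\sum_{j<m}a_j$, that $\|f(u_m)+v_m\|\le b_m/\tau$, and that $f'(u_m)$ has coercivity constant $c_m$. Put $L(z)=f(u_m)+f'(u_m)(z-u_m)$. This map has Lipschitz constant at most $\Lambda_0=2\|f'(u_0)\|$. By monotonicity, the exact solution of (1.3) lies within $a_m$ of $u_m$.

Let $\delta=(\tau-1)b_{m+1}/\tau^2$. Theorem 2.2 finds a point $z$ within $\delta/(4\Lambda_0)$ of that solution in $O(\log(2n\kappa_0)+2^m)$ sweeps. One more sweep gives $[u_{m+1},v_{m+1}]\in g$ with

$$u_{m+1}+v_{m+1}/\Lambda_0=z-L(z)/\Lambda_0.$$

A resolvent and its complement are nonexpansive, so $\|L(u_{m+1})+v_{m+1}\|\le\delta$. Monotonicity of $g$ then gives $c_m\|u_{m+1}-u_m\|\le b_m/\tau+\delta\le b_m$. Therefore

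$$\|f(u_{m+1})+v_{m+1}\|\le\tfrac12Ma_m^2+\delta=b_{m+1}/\tau,$$

and $f'(u_{m+1})$ has coercivity constant $c_m-Ma_m\ge c_{m+1}$. This completes the induction.

The $u_m$ converge to some $u$, which solves (1.1) because $g$ is closed, and $\|u_m-u\|\le2a_m$. The required accuracy is reached at an index with $2^m=O(\log(1/\varepsilon))$. Summing the costs proves the theorem. □

The dependence on $\varepsilon$ in Theorem 2.2 cannot be improved, even for a fixed symmetric diagonally dominant matrix.

**Theorem 2.6.** *Let $n=2$ and $f(z)=(2z_1-z_2,\,2z_2-z_1)$. For every method that uses $k$ sweeps, there is a separable maximal monotone $g$ such that $\|u\|\le1$ and the error is at least $2^{-49(k+1)}$ with probability at least $\frac34$.*

**Proof.** Let $\ell_j=64^{-j}$ and $\varphi(t)=\min\{\frac12,(1-|t|)^+\}$. Let the numbers $\zeta_{j,i}$ be independent and uniform on $[-1,1]$. Starting from $g_i^0(t)=t$ and $u^0=0$, define

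$$g_i^{j+1}(t)=g_i^j(t)+\zeta_{j,i}\,\ell_j\,\varphi\big((t-u_i^j)/\ell_j\big),\qquad u_i^{j+1}=u_i^j-\frac{\ell_j}{16}(3\zeta_{j,i}+\zeta_{j,3-i}).$$

Put $W_i^j=[u_i^j-\ell_j,u_i^j+\ell_j]$. Each $W_i^{j+1}$ lies in the middle half of $W_i^j$. By induction, $g_i^j$ is nondecreasing, it has slope one on $W_i^j$, and $f(u^j)+g^j(u^j)=0$. The limit $g_i$ agrees with $g_i^j$ outside $W_i^j$. The solution $u=\lim u^j$ satisfies $|u_i-u_i^j|\le\ell_j/2$.

Fix the random choices of the method, and reveal $\zeta_0,\zeta_1,\dots$ one at a time. After revealing $\zeta_j$, compute the answer $z$ to the pending sweep using $g^{j+1}$. If $z_i\notin W_i^{j+1}$ for both $i$, this is the true answer, and we deliver it. Otherwise the sweep remains pending.

The pending sweep depends only on $\zeta_0,\dots,\zeta_{j-1}$, so $z_i$ does not depend on $\zeta_{j,3-i}$. As that variable ranges over $[-1,1]$, the centre $u_i^{j+1}$ is uniform on an interval of length $\ell_j/8$. Hence $z_i\in W_i^{j+1}$ with conditional probability at most $\frac14$. Each sweep thus takes at most two revelations on average.

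Treat the output as one more sweep, whose answer is the output itself. By Markov's inequality, with probability at least $\frac34$ it lies outside $W_1^j\times W_2^j$ for some $j\le8(k+1)$. Its error is then at least $\ell_j/2$. Averaging gives a fixed $g$ with the stated property. □

## 3. Block iteration methods

In this section $f$ is affine and satisfies (1.2). We assume that a point $[u_0,v_0]\in g$ and a number $r$ are known with

$$\|f(u_0)+v_0\|\le cr. \tag{3.1}$$

This implies $\|u-u_0\|\le r$.

The first result uses iterative refinement, in the manner of [1]. The additional observation is that a convex function of two variables need only be sampled on a few segments.

**Theorem 3.1.** *Let the blocks of $g$ be subgradients $\partial\phi_j$ of proper closed convex functions of at most two variables. Suppose that each sweep (1.4) also returns the values $\phi_j(z_j)$. Then, for $0<\varepsilon\le\frac12$, $O(\log^4(n\kappa/\varepsilon))$ sweeps give an error of at most $\varepsilon r$.*

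**Proof.** Let

$$\Phi_j(x)=\tfrac12\|x\|^2+(\mu_2-\mu_1)\min_z\Big\{\phi_j(z)+\frac{\|x-z\|^2}{2\mu_1}\Big\},\qquad \Phi=\sum_j\Phi_j.$$

For $[z,v]\in g$ we have $\nabla\Phi(z+\mu_1v)=z+\mu_2v$. The function $\Phi$ is $1$-strongly convex and its gradient is $9\kappa^2$-Lipschitz. One sweep gives the values and gradients of all the $\Phi_j$, or of all their conjugates $\Phi_j^*$, at prescribed points.

Define

$$G(z)=\Phi(X(z))+\Phi^*(Y(z))-(X(z),Y(z)).$$

Then $G(u)=0$. The subgradient inequalities at $X(u)$ and $Y(u)$, together with (2.1), give $G(z)\ge\|z-u\|^2$. Strong convexity and (3.1) give

$$G(u_0)\le\tfrac12\|\nabla\Phi(X(u_0))-Y(u_0)\|^2\le\tfrac12(2\mu_2cr)^2=18r^2.$$

Let $\bar z$ be an iterate with $\bar G=G(\bar z)\le18r^2$. Put $\bar x=X(\bar z)$ and $\bar y=Y(\bar z)$, and define the nonnegative convex functions

$$D_j(x)=\Phi_j(x)+\Phi_j^*(\bar y_j)-(x,\bar y_j),\qquad D_j'(y)=\Phi_j(\bar x_j)+\Phi_j^*(y)-(\bar x_j,y).$$

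Their sums $D,D'$ satisfy $D(\bar x)=D'(\bar y)=\bar G$ and

$$G(z)=D(X(z))+D'(Y(z))+N(z)-\bar G, \tag{3.2}$$

where $N(z)=-(X(z)-\bar x,Y(z)-\bar y)$. By (2.1), $N$ is a nonnegative quadratic form in $z-\bar z$.

Put $\eta=\varepsilon^2r^2/(16n)$ and $L=\log(n\kappa/\varepsilon)$. The square $Q$ with centre $\bar x_j$ and half-side $20\kappa r$ contains $X_j(u)$. On $Q$, the function $D_j$ and its gradient are $O(\kappa^4r^2)$ and $O(\kappa^3r)$, respectively.

Consider any segment in $Q$. Use bisection to locate a minimizer of $D_j$ on it and, on either side, the points where $D_j$ crosses the levels $\eta(7/6)^l$, $l\ge0$. Locate each point to within an interval on which $D_j$ varies by at most $\eta$. This takes $O(L^2)$ evaluations. The resulting piecewise linear interpolant is at most $\frac76D_j+\eta$ on the segment.

Apply this procedure to the sides of the squares obtained by halving $Q$ repeatedly about its centre. Stop when $D_j$ varies by at most $\eta$ on the last square, which happens after $O(L)$ halvings. Sample the centre as well. Let $\hat D_j\ge D_j$ be the lower convex envelope of the sampled values. We claim that

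$$\hat D_j\big(\tfrac12(\bar x_j+x)\big)\le\tfrac7{12}\big(D_j(\bar x_j)+D_j(x)\big)+\eta\qquad\forall x\in Q. \tag{3.3}$$

This is clear if $x$ lies in the last square. Otherwise, some point $x'=\bar x_j+\theta(x-\bar x_j)$ with $\frac12\le\theta\le1$ lies on a sampled side. There

$$\hat D_j(x')\le\tfrac76\big((1-\theta)D_j(\bar x_j)+\theta D_j(x)\big)+\eta,$$

and (3.3) follows from the convexity of $\hat D_j$ between $\bar x_j$ and $x'$. A block of size one needs only a single segment. We treat $D_j'$ in the same way. The whole construction takes $O(L^3)$ sweeps.

Replace $D,D'$ in (3.2) by $\hat D,\hat D'$, and let the next iterate minimize the resulting convex majorant of $G$. By (3.2) we have $D(X(u))+D'(Y(u))+N(u)=\bar G$. By (3.3), the majorant at $\frac12(\bar z+u)$ is therefore at most

$$\tfrac7{12}\big(2\bar G+D(X(u))+D'(Y(u))\big)+\tfrac14N(u)-\bar G+2n\eta\le\tfrac34\bar G+2n\eta.$$

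Thus $G$ stays below $18r^2$, and it falls below $\varepsilon^2r^2$ after $O(L)$ iterations. □

The next theorem shows that neither Theorem 2.2 nor Theorem 3.1 extends to the next block size.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every integer $T\ge2$ and each of the two classes below, there are an affine map $f$ on $\mathbb R^n$ and a finite family of operators $g$ of that class such that (3.1) holds with $u_0=v_0=0$ and $n,\kappa,r\le T^C$. Every method that uses fewer than $T$ sweeps has error greater than $\frac18$, with probability greater than $\frac13$, on some member of the family.*

(i) *The blocks of $g$ are maximal monotone operators of size at most two.*

(ii) *The blocks of $g$ are normal cones of closed convex cones of dimension at most three, and the matrix of $f$ is symmetric.*

In case (ii) the problem is a strongly convex quadratic program over a product of cones. Function values are of no help there, since they all vanish.

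The proof has three parts. We construct blocks that hide many bits, encode a path in these bits, and then make the end of the path appear in the solution of (1.1). For a pair $p=[z,v]$ we write $q(p)=(z,v)$.

**Lemma 3.3.** *Let $m\ge1$ and $W=64m^2$. In each of the classes (i) and (ii) there are blocks $G^\sigma$, $\sigma\in\{0,1\}^m$, and points $\pi(s,a)$, $1\le s\le m$, $a\in\{0,1\}$, of norm $O(m^2)$, with the following properties.*

(a) *$G^\sigma$ contains $0$ and all the points $\pi(s,\sigma_s)$, and $q(\pi(s,a))=0$.*

(b) *$q(\pi(s,0)-\pi(s,1))=-2$, and $0\le q(\pi(s,a)-\pi(s',a'))\le W$ whenever $s\ne s'$.*

(c) *The answer to any query (1.4) to $G^\sigma$ or to its inverse depends on at most one bit of $\sigma$. The position of that bit is determined by the query.*

**Proof.** Let $\chi$ be the odd function that equals $(2-|t-2|)^+$ for $t\ge0$. Put

$$h(x)=x+\sum_{s=1}^m(2\sigma_s-1)\chi(x-8s),\qquad \phi(x)=\int_0^xh.$$

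Then $h$ is continuous, nondecreasing and onto. On $[8s-4,8s+4]$ both $h$ and $\phi$ depend only on $\sigma_s$. Outside these intervals they do not depend on $\sigma$.

In case (i) we use the homogenization of Andersen and Ye [2]. Put

$$p(x)=[(x,1),(h(x),-xh(x))],$$

$$G^\sigma=\{\tau p(x):\tau\ge0,\ x\in\mathbb R\}\cup\{[0,(0,-t)]:t\ge0\}.$$

We have $q(\tau p(x)-\tau'p(x'))=\tau\tau'(x-x')(h(x)-h(x'))$, and it follows readily that $G^\sigma$ is monotone.

To prove maximality, let $[(\xi,\tau),(v_1,v_2)]$ be monotonically related to all points of $G^\sigma$. Then

$$\xi v_1+\tau v_2\ge0,\qquad (\xi-\tau x)h(x)+xv_1+v_2\le0\quad\forall x.$$

Taking $|x|$ large gives $\tau\ge0$. If $\tau=0$, it also gives $v_1=-\xi$, whence $\xi=v_1=0$ and $v_2\le0$. If $\tau>0$, put $x_0=\xi/\tau$. The two inequalities give $v_2=-x_0v_1$, and then $(x-x_0)(v_1-\tau h(x))\le0$ for all $x$. Hence $v_1=\tau h(x_0)$. In both cases the point belongs to $G^\sigma$.

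In case (ii) let $G^\sigma$ be the normal cone operator of

$$K=\{\tau(x,t,1):\tau>0,\ t\ge\phi(x)\}\cup\{(0,t,0):t\ge0\}.$$

The polar cone is

$$K^\circ=\{\tau(h(x),-1,\phi(x)-xh(x)-t):\tau>0,\ t\ge0,\ x\in\mathbb R\}\cup\{(0,0,-t):t\ge0\},$$

and $G^\sigma$ consists of the orthogonal pairs in $K\times K^\circ$. Put

$$p(x)=[(x,\phi(x),1),(h(x),-1,\phi(x)-xh(x))].$$

In both cases $q(p(x))=0$. If $p'$ is built in the same way from another function $h'$, direct calculation gives

$$q(p(x)-p'(x'))=(x-x')(h(x)-h'(x')).$$

Define $\pi(s,1)=p(8s+1)$, computed with $\sigma_s=1$, and $\pi(s,0)=p(8s+2)$, computed with $\sigma_s=0$. The corresponding values of $h$ are $8s+2$ and $8s$. This proves (a) and (b).

Each point of $G^\sigma$ is described by the values of $h$ and $\phi$ at no more than one $x$. Indeed, in case (ii), when both members of the pair involve a parameter $x$, orthogonality allows the same $x$ to be used for both. Thus each point has an index $s$ such that it belongs to $G^{\sigma'}$ whenever $\sigma'_s=\sigma_s$.

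Suppose that a query has different answers for $\sigma$ and $\sigma'$, with indices $s$ and $s'$. Answers are unique, so no string agrees with $\sigma$ at $s$ and with $\sigma'$ at $s'$. Hence $s=s'$ and $\sigma_s\ne\sigma'_s$. The bit in this position determines the answer, which proves (c). □

We now set up a version of the pointer chasing problem [15,16]. Put

$$m=500T^3,\qquad \beta=TW,\qquad D=12m\beta^2,\qquad \ell=4\beta^2D^2,$$

and choose a prime $P$ with $3\ell\le P\le6\ell$. Then $D^3\le mP\le2D^3$.

A *node* is an element of $\mathbb Z_P\times\{1,\dots,m\}$. For $\xi\in\mathbb Z_P$ and $0\le\zeta<3\ell$, the *line* $(\xi,\zeta)$ consists of the $m$ nodes $(\xi+s\zeta,s)$. We call $\zeta$ its class. Every node lies on one line of each class, and two distinct nodes share at most one line.

There are $T$ layers, numbered $0,\dots,T-1$. In each layer, each node carries $3\ell$ bits, one for each line through it. These bits are divided by class into three groups of length $\ell$. A configuration $\sigma$ of all the bits is *admissible* if the sum of every group is divisible by $\beta$.

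Dividing the three sums of a node by $\beta$ and reducing modulo $D$ gives three digits. A fixed injection of $\mathbb Z_D^3$ into the set of nodes turns these digits into a *successor*. Starting from a fixed node $\omega_0$, let $\omega_{j+1}$ be the successor of $\omega_j$ in layer $j$. Let $o(\sigma)$ be the parity of the first digit of $\omega_T$.

**Lemma 3.4.** *Let $\sigma$ be uniformly distributed over the admissible configurations. Suppose that a procedure works in at most $T-1$ rounds, and in each round reads simultaneously at most two bits from each line of each layer. Then it guesses $o(\sigma)$ with probability less than $0.56$.*

**Proof.** We may assume that the procedure is deterministic and uses $T-1$ rounds. Conditionally on the bits read, the groups remain independent. Call a node of a layer *exposed* if more than $\ell/2$ of its bits have been read.

Put $N=\beta D$. By Fourier inversion, a sum of at least $\ell/2=2N^2$ independent fair bits has each residue modulo $N$ with probability $(1+\delta)/N$, where

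$$|\delta|\le\sum_{k=1}^{N-1}|\cos(\pi k/N)|^{2N^2}\le2\sum_{k\ge1}e^{-\pi^2k^2}<10^{-3}.$$

Consequently, each possible successor of an unexposed node has conditional probability at most $1.01D^{-3}$.

A layer has $3\ell P$ lines, so it never has more than $12TP\le24TD^3/m$ exposed nodes. Let $E_k$ be the event that, after round $k$, none of $\omega_k,\dots,\omega_{T-1}$ is exposed in its layer. The event $E_0$ is certain.

If $E_{k-1}$ holds and $E_k$ fails, there is $j\ge k$ such that $\omega_{j-1}$ is unexposed after round $k-1$ and $\omega_j$ is exposed after round $k$. Condition on the first $k-1$ rounds. This determines which nodes will be exposed after round $k$. The node $\omega_{j-1}$ is determined by the layers before $j-1$, which are conditionally independent of layer $j-1$. The event in question therefore has probability at most $25T/m$.

Summing over $j$ and $k$, we see that $E_{T-1}$ fails with probability at most $25T^3/m=0.05$. The probability that $\omega_{T-1}$ is unexposed at the end and the guess is correct is at most $0.505$. □

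For each line of each layer we take a block from Lemma 3.3, built from the $m$ bits of that line. The node $(\xi,s)$ supplies the bit in position $s$.

We also take one scalar *output block*. In case (i) it is the identity map, with the two distinguished points $\pm[\frac12,\frac12]$. In case (ii) it is the normal cone operator of $[0,\infty)$, with the distinguished points $[1,0]$ and $[0,-1]$. In both cases $q$ equals $1$ on the difference of the two points.

**Lemma 3.5.** *One can add $T^{O(1)}$ scalar blocks, each equal to the normal cone operator of $[0,\infty)$, so that the following holds. For each admissible $\sigma$, the product $g^\sigma$ of all the blocks contains a point $p^\sigma$ whose output component is the distinguished point indexed by $o(\sigma)$. These points satisfy $\|p^\sigma\|\le R$ with $1\le R\le T^{O(1)}$, and*

$$q(p^\sigma-p^{\sigma'})=0\qquad\text{for all admissible }\sigma,\sigma'. \tag{3.4}$$

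**Proof.** In layer $j$, consider a line through $\omega_j=(\xi,s)$, and let $a$ be the bit of $\omega_j$ on this line. We give its block the point $\pi(s,a)$. The blocks of all other lines receive the point $0$.

Compare two configurations, using primes for the second. Let $\theta_{j\zeta}$ be the contribution to (3.4) of the lines of class $\zeta$ in layer $j$. Lemma 3.3 leaves three possibilities.

- If $\omega_j=\omega_j'$, then $\theta_{j\zeta}$ is $-2$ when the two bits of class $\zeta$ differ, and $0$ otherwise.
- If the nodes differ but share a line of class $\zeta$, then $0\le\theta_{j\zeta}\le W$.
- In all other cases $\theta_{j\zeta}=0$.

We balance these terms with a storage function, in the sense of Willems [18]. For $0\le\zeta\le3\ell$, let $S_{j\zeta}\in\{0,\dots,\ell\}^3$ list the three group sums of $\omega_j$, counting only bits of class less than $\zeta$. Define

$$V_{j\zeta}=\begin{cases}\|S_{j\zeta}-S'_{j\zeta}\|_1,&\omega_j=\omega_j',\\ 1+W(T-1-j)+W\iota_{j\zeta},&\omega_j\ne\omega_j'.\end{cases}$$

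Here $\iota_{j\zeta}=1$ if the two nodes share a line of class at least $\zeta$, and $\iota_{j\zeta}=0$ otherwise. Let $V_{T0}$ be $1$ if $o(\sigma)\ne o(\sigma')$, and $0$ otherwise. Then $V_{00}=0$, and

$$V_{j\zeta}-V_{j,\zeta+1}-\theta_{j\zeta}\ge0\quad(\zeta<3\ell),\qquad V_{j,3\ell}-V_{j+1,0}\ge0. \tag{3.5}$$

The first inequality follows from the three possibilities above. The second is trivial if $\omega_{j+1}=\omega'_{j+1}$. Otherwise we use $V_{j+1,0}\le1+W(T-1-j)$. This bound equals $V_{j,3\ell}$ when $\omega_j\ne\omega'_j$. When $\omega_j=\omega'_j$, the complete group sums differ, so admissibility gives $V_{j,3\ell}\ge\beta=TW$.

Each left side in (3.5) has the form $d(e(\sigma),e(\sigma'))$. Here $e$ records the current node, the partial sums and, for $\zeta<3\ell$, the current bit. It takes at most $2mP(\ell+1)^3$ values. The function $d$ is symmetric, nonnegative, zero on the diagonal, and bounded by $T^{O(1)}$.

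For each of these functions $d$ and each possible value $a$ of $e$, add one scalar block, and give it the point

$$\big[\mathbf 1_{e(\sigma)=a},\ -\tfrac12d(a,e(\sigma))\big].$$

This point lies on the normal cone operator of $[0,\infty)$. Summed over $a$, these blocks contribute exactly $d(e(\sigma),e(\sigma'))$ to (3.4).

The output block contributes $V_{T0}$. The sum of all contributions therefore telescopes to $V_{00}=0$. The number of blocks and all coordinates of $p^\sigma$ are bounded by a fixed power of $T$. □

**Proof of Theorem 3.2.** Write $p^\sigma=[z^\sigma,v^\sigma]$, and let $\Gamma$ be the affine hull of all these points. It does not depend on the particular $\sigma$. By (3.4) and polarization, $q$ vanishes on the direction space of $\Gamma$. We use the subscript $*$ for the output block.

*Case (i).* On the direction space of $\Gamma$ we have $\|z+v\|=\|z-v\|$. Hence there are a matrix $U$ with $\|U\|\le1$ and a vector $a$ such that $z+v=U(z-v)+a$ on $\Gamma$. Put $\rho=1/(8R^2)$ and $\gamma=1-\rho$. Take $g=g^\sigma$ and

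$$f(z)=(1+\gamma U)^{-1}\big((1-\gamma U)z-\gamma a\big).$$

The matrix of $f$ sends $(1+\gamma U)w$ to $(1-\gamma U)w$. It follows that (1.2) holds with $c=\rho/4$ and $\Lambda=2/\rho$. Also $\|f(0)\|\le3R/\rho$.

Let $u$ solve (1.1), and put $v=-f(u)$. Then $u+v=\gamma(U(u-v)+a)$. With $\delta z=u-z^\sigma$ and $\delta v=v-v^\sigma$, we obtain

$$\delta z+\delta v=\gamma U(\delta z-\delta v)-\rho(z^\sigma+v^\sigma).$$

Convexity of the squared norm gives

$$4(\delta z,\delta v)=\|\delta z+\delta v\|^2-\|\delta z-\delta v\|^2\le\rho\|z^\sigma+v^\sigma\|^2\le\tfrac14.$$

Every block contributes a nonnegative amount to $(\delta z,\delta v)$, and the output block contributes $(\delta z_*)^2$. Thus $|u_*-z_*^\sigma|\le\frac14$, where $z_*^\sigma=\pm\frac12$. Any approximation to $u$ with error at most $\frac18$ therefore determines $o(\sigma)$.

*Case (ii).* Now $g^\sigma$ is the normal cone operator of a product $\mathcal K$ of cones. Put $\rho=1/(64R^4)$, and consider the problem

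$$\text{minimize}\quad \operatorname{dist}(p,\Gamma)^2+\rho\|p\|^2\quad\text{over } p=[z,v]\in\mathcal K\times\mathcal K^\circ.$$

Its optimality condition has the form (1.1) and belongs to class (ii), with $\kappa\le1+1/\rho$ and $\|f(0)\|/c\le R/\rho$. Since $p^\sigma$ is feasible, the minimizer $p$ satisfies $\operatorname{dist}(p,\Gamma)\le\sqrt\rho\,R=1/(8R)$.

Here $q(p^{\sigma'})=0$ for every admissible $\sigma'$. By (3.4), the linear functional

$$[z,v]\mapsto-(z,v^\sigma)-(z^\sigma,v)$$

therefore vanishes on $\Gamma$. Its norm is at most $R$, so its value at $p$ is at most $\frac18$. On $\mathcal K\times\mathcal K^\circ$ it is a sum of nonnegative block contributions.

It follows that $-v_*\le\frac18$ if $p_*^\sigma=[1,0]$, and $z_*\le\frac18$ if $p_*^\sigma=[0,-1]$. Moreover $z_*-v_*=1$ on $\Gamma$, so $z_*-v_*\ge\frac34$ at $p$. Hence $z_*+v_*\ge\frac12$ in the first case and $z_*+v_*\le-\frac12$ in the second. Again, an approximation with error at most $\frac18$ determines $o(\sigma)$.

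In both cases $f$ is independent of $\sigma$, $0\in g(0)$, and $n,\kappa,r\le T^{O(1)}$. Each line determines one block in case (i), and a block and its inverse in case (ii). By Lemma 3.3(c), a sweep can be simulated by reading at most two bits from each line.

By Lemma 3.4, a method with fewer than $T$ sweeps has error greater than $\frac18$ with probability greater than $0.44$ when $\sigma$ is random. The same is then true for some fixed $\sigma$. □

**Remark 3.6.** For separable problems with the same bounds on $n$, $\kappa$ and $r$, Theorem 2.2 reaches error $\frac18$ in $O(\log T)$ sweeps. The gap between block sizes one and two is therefore exponential. The constant $C$ given by the proof is large. We have not determined its best value, the best exponent in Theorem 3.1, or the exact dependence on $n$ and $\kappa$ in Theorem 2.2.
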